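# Robust state-feedback synthesis in nearly linear time for hierarchical plants with few inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure exploiting solvers for the Kalman–Yakubovich–Popov semi-definite programs (KYP-SDPs) of robust state-feedback synthesis need order $n^3$ operations per step for a plant with $n$ states. We show that $nL^{O(1)}$ bit operations suffice for the entire synthesis if the system matrix and the weights are hierarchical. This class contains banded matrices, modal forms and sparse matrices of bounded treewidth. The parameter $L$ bounds the depth and ranks of the hierarchy, the size of the multiplier description, the numbers of inputs and uncertainty channels, and the bits of input and output precision. It also bounds the logarithms of the multiplier range, of the inverse state weight and of the inverse margin of strict feasibility. The algorithm is deterministic, minimizes the guaranteed cost and returns the gain. It requires no initial stabilizing gain, no sectorial spectrum and no compressibility of the Riccati solution. We obtain the same bound for LQR gains. The exponent of $L$ is large, and the method has not been implemented.

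## I. Introduction

With $\mathbb S^n$ standing for the real symmetric $n\times n$ matrices, the subject of this paper is the convex program

$$
\begin{aligned}
\underset{\lambda\in\mathbb R^p,\ P\in\mathbb S^n}{\text{minimize}}\quad & c^\top\lambda+\operatorname{tr}(\Sigma P^{-1})\\
\text{s.t.}\quad & \mathcal L(P,\Pi(\lambda))\prec0,\qquad N(\lambda)\succ0,\qquad P\succ0,
\end{aligned}\tag{1}
$$

where

$$
\mathcal L(P,\Pi):=\begin{pmatrix}AP+PA^\top+PQP&PC^\top\\ CP&0\end{pmatrix}-\begin{pmatrix}B&0\\0&I\end{pmatrix}\Pi\begin{pmatrix}B&0\\0&I\end{pmatrix}^{\!\top}.
$$

Here $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{l\times n}$, $Q\succ0$ and $\Sigma\succeq0$. The maps $\Pi:\mathbb R^p\to\mathbb S^{m+l}$ and $N:\mathbb R^p\to\mathbb S^r$ are affine. Up to a Schur complement, these constraints contain the robust LQR synthesis conditions treated by Gramlich, Holicki, Scherer and Ebenbauer [1]. They maximize $\operatorname{tr}P$, whereas we minimize $\operatorname{tr}(\Sigma P^{-1})$, the guaranteed cost for initial states with second moment $\Sigma$.

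The cost of solving (1) is governed by $n$. For analysis problems, in which $P\succ0$ is absent, the matrix $P$ is eliminated in [2], [3]. The solver of [1] retains $P\succ0$ by substituting the extremal solution of a Riccati equation, at a cost of order $n^3$ per Newton step. Fast dense linear algebra [4] and recent general SDP algorithms [5], [6] improve the exponents of the classical methods. However, every method that writes down $P$ needs at least $n^2$ operations, although the gain has only $O(mn)$ entries.

Large-scale Riccati solvers avoid this bound by compressing the solution, either to low rank [7] or to a hierarchical format [8]–[10]. Their guarantees rely on singular value decay, which is typical of diffusive plants and can fail for lightly damped waves. To our knowledge, no nearly linear bit complexity bound is known without such decay, even for the LQR gain of a tridiagonal plant with one input.

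We prove such a bound for (1), assuming that the data are hierarchical, that there are few inputs and multipliers, and that the problem is strictly feasible. Condition numbers enter only through their logarithms. For example, take banded $A,Q,\Sigma$ and bounded $m,l,p,r$. If entries have $O(\log n)$ bits and condition numbers and accuracy are polynomial in $n$, then the running time is $n(\log n)^{O(1)}$. This is optimal up to the logarithmic factor.

The proof has three ingredients.

1. The solution of a hierarchical Lyapunov equation can be applied to a vector in nearly linear time. A subsystem with $q$ states needs only about $q$ frequency intervals, however non-normal it is, so every subsystem gets its own frequency mesh.
2. One can pass between suitably related Riccati equations by solving a number of Lyapunov equations that is polylogarithmic in the condition numbers. This rests on a complex version of the comparison $P\preceq P_+$ used in [1].
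3. Coupling signals between subsystems can serve as temporary control inputs, which are removed one level at a time. This yields a stabilizing gain for an unstable plant.

Several tools are borrowed. We use Kleinman's iteration [11], storing only the gain as in [12], and Roberts' sign function formula [13]. Our Taylor recursion extends the derivative equations of [1], [3] to all orders. Divide and conquer for Riccati equations appears in [9], with compressed solutions. The algebraic recursions of Section V are those of hierarchical direct solvers [14] and selected inversion [15]. The closest precedents for the first ingredient are [16], for symmetric tridiagonal matrices, and [17], which applies divide and conquer to resolvents but counts exact arithmetic operations on polynomials of degree $n$.

## II. Problem statement

Let $L\ge2$ be an integer. An *$L$-bit number* is a (Gaussian) integer multiple of $2^{-L}$ of modulus at most $2^L$. We count bit operations on a random access machine. All constants in $O(\cdot)$ are absolute.

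We are given a binary tree of depth at most $L$ with leaves $1,\dots,n$, so that $n\le2^L$. A node is identified with its set of leaves. For a matrix $F$, we write $F_v$ for the principal submatrix on a node $v$, and $F_{ab}$ for the block with rows in $a$ and columns in $b$.

**Definition 1.** A matrix $F$ is *$L$-hierarchical* if it is given by its diagonal blocks at the leaves and by a factorization $F_{ab}=U_aV_b^*$ for every ordered pair of siblings $a,b$. The factors have at most $L$ columns, and all stored entries are $L$-bit numbers. For matrices of order $2n$ or $4n$, each leaf carries the two or four copies of its index.

This is the HODLR format. Such a matrix has norm $2^{O(L)}$. Sums, products, adjoints, low-rank modifications and $2\times2$ block matrices of $L$-hierarchical matrices are $L^{O(1)}$-hierarchical, and they can be formed exactly in time $nL^{O(1)}$. Matrices whose joint sparsity graph has treewidth $w$ admit a common tree of depth $O(\log n)$ with ranks at most $w+1$. Appendix A recalls both facts.

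**Assumption 1.**

1. $A,Q,\Sigma$ are $L$-hierarchical and $Q\succeq2^{-L}I$. Moreover, $m,l,p,r\le L$, and all other data have $L$-bit entries.
2. $N(\lambda)\succ0$ implies $\|\lambda\|\le2^L$.
3. There is a point $(\lambda^0,P^0)$ at which $-\mathcal L$, $N$ and $P$ are all $\succeq2^{-L}I$. This point is not given to the algorithm.

By a Schur complement, $\mathcal L(P,\Pi)\prec0$ is equivalent to $\Pi_{22}\succ0$ and $A_\Pi P+PA_\Pi^\top+PQ_\Pi P-G_\Pi\prec0$, where

$$
\begin{gathered}
A_\Pi=A-B\Pi_{12}\Pi_{22}^{-1}C,\qquad Q_\Pi=Q+C^\top\Pi_{22}^{-1}C,\\
G_\Pi=B(\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21})B^\top .
\end{gathered}\tag{2}
$$

In the variable $X=P^{-1}$, this leads to Riccati equations

$$
A^\top X+XA+Q-XGX=0,\qquad G=BgB^\top,\tag{3}
$$

with a possibly indefinite $g\in\mathbb S^m$. A solution is *stabilizing* if $A-GX$ is Hurwitz.

**Definition 2.** A real triple $(A,Q,BgB^\top)$ has *size $L$* if $A$ and $Q=Q^\top$ are $L$-hierarchical, $m\le L$, and $B,g$ have $L$-bit entries. It is *$L$-regular* if, in addition, $Q\succeq2^{-L}I$ and

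$$
AP+PA^\top+PQP-G\preceq-2^{-L}I\quad\text{for some }0\preceq P\preceq2^LI .\tag{4}
$$

The structure of the data need not pass to the solution. For instance, let $J$ be the shift matrix, $A_0=J-J^\top-\frac12e_1e_1^\top$, $A=\operatorname{diag}(A_0,A_0)$ and $e=(e_1^\top,e_1^\top)^\top$. Then $A^\top X+XA+ee^\top=0$ has the solution $\left(\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right)$, whose off-diagonal blocks have no singular value decay. We therefore never store $X$.

Our main results are the following two theorems. Their proofs are in Section IV.

**Theorem 1 (Riccati equations).** For an $L$-regular triple, (3) has a stabilizing solution $X\succ0$. A deterministic algorithm, given only the triple and $L$, computes $XB$ with error at most $2^{-L}$ in time $nL^{O(1)}$. The same holds for $Xb$ and $\operatorname{tr}(\Sigma X)$ if $b$ is an $L$-bit vector and $\Sigma$ is $L$-hierarchical.

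**Theorem 2 (Synthesis).** Under Assumption 1, a deterministic algorithm computes in time $nL^{O(1)}$ a vector $\lambda$ and a number $\eta>0$, both with $L^{O(1)}$ bits, with the following properties.

1. For $\Pi=\Pi(\lambda)$, the triple $(A_\Pi,Q_\Pi+\eta I,G_\Pi)$ has a stabilizing solution $X\succ0$.
2. The point $(\lambda,X^{-1})$ is feasible for (1), and its cost is within $2^{-L}$ of the infimum.
3. $XB$ can be computed with error $2^{-D}$ in time $n(L+D)^{O(1)}$.

## III. A continuation method for (3)

The method is built on the following subroutine, which is established in Section V. Recall that $\operatorname{sign}(H)$ acts as $-I$ on the stable subspace of $H$ and as $I$ on its anti-stable subspace.

**Theorem 3.** Let $H,E$ be $L$-hierarchical of order $n$ or $2n$. There is a deterministic algorithm with running time $nL^{O(1)}$ that either fails, or certifies that $H$ has no imaginary eigenvalue and returns the diagonal of $\operatorname{sign}(H)E$ with error at most $2^{-L}$. It does not fail if $\|(i\omega I-H)^{-1}\|\le2^L$ for all $\omega\in\mathbb R$.

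Higher accuracy is obtained by increasing $L$. A matrix $F$ is Hurwitz exactly if $\operatorname{tr}\operatorname{sign}(F)=-n$. In that case, the solution of $F^\top X+XF+W=0$ satisfies [13]

$$
\operatorname{sign}\begin{pmatrix}F&0\\-W&-F^\top\end{pmatrix}\begin{pmatrix}0&E\\0&0\end{pmatrix}=\begin{pmatrix}0&-E\\0&-2XE\end{pmatrix}.
$$

For hierarchical $F$ and $W$, Theorem 3 thus certifies stability and gives the diagonal of $XE$. Taking $E=\Sigma$ yields $\operatorname{tr}(\Sigma X)$, and taking $E=b\mathbf 1^\top$ yields $Xb$.

**Corrector.** Let $X$ solve (3) and let $Y$ approximate $XB$. Define $\widehat X$ by

$$
F^\top\widehat X+\widehat XF+Q+YgY^\top=0,\qquad F=A-BgY^\top,\tag{5}
$$

and replace $Y$ by $\widehat XB$. Subtracting (3) gives

$$
F^\top(\widehat X-X)+(\widehat X-X)F+(Y-XB)g(Y-XB)^\top=0.\tag{6}
$$

**Predictor.** Consider the line of triples $(A+sBK,\ Q+sQ',\ B(g+sg')B^\top)$. Expand its stabilizing solution as $\sum_js^jX_j$, and put $Y_j=X_jB$ and $F=A-BgY_0^\top$. Comparing coefficients in (3) gives $F^\top X_j+X_jF+W_j=0$ for $j\ge1$, where

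$$
W_j=\delta_{j1}Q'+Y_{j-1}K+K^\top Y_{j-1}^\top-\sum_{k=1}^{j-1}Y_kgY_{j-k}^\top-\sum_{k=0}^{j-1}Y_kg'Y_{j-1-k}^\top .\tag{7}
$$

Only the $n\times m$ matrices $Y_k$ enter (5) and (7), so all these Lyapunov equations have hierarchical data.

**Update.** Let two triples $(A_0,Q_0,G_0)$ and $(A_1,Q_1,G_1)$ share the matrix $B$ and satisfy $A_1=A_0+BK$. To *update* from the first to the second means to follow, by predictor and corrector steps, the three segments

$$
(A_0,Q_0,G_0)\to(A_0,Q_0,\mu BB^\top)\to(A_1,Q_1,\mu BB^\top)\to(A_1,Q_1,G_1).\tag{8}
$$

The step sizes and the large number $\mu$ are specified in Lemmas 2 and 3.

> **Algorithm 1 (Solver for (3)).**
>
> 1. Set $B_v=B$ at the root. For each child $a$ of $v$, with sibling $b$ and $A_{ab}=U_aV_b^\top$, set $B_a=(B_v|_a,\ U_a)$. Here $B_v|_a$ consists of the rows in $a$. Let $X_v$ denote the stabilizing solution for $(A_v,I,B_vB_v^\top)$.
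> 2. At each leaf, compute $X_vB_v$ from $X_v=\big(\sqrt{A_v^2+B_vB_v^\top}-A_v\big)^{-1}$.
> 3. Visit the other nodes bottom up. At $v$ with children $a,b$, use the input matrix $\mathbf B=\operatorname{diag}(B_a,B_b)$. Starting from $\operatorname{diag}(X_aB_a,X_bB_b)$, update from $(\operatorname{diag}(A_a,A_b),I,\mathbf B\mathbf B^\top)$ to $(A_v,I,B_vB_v^\top)$. Extract $X_vB_v$.
> 4. Update from $(A,I,BB^\top)$ to $(A,Q,BgB^\top)$ and return $XB$.

**Remark 1 (Initial gains).** The columns added in Step 1 let a subsystem control the signals that it receives from the rest of the plant. This makes every subsystem stabilizable, so the algorithm can start from scalar equations.

## IV. Analyticity and correctness of the continuation

To take long predictor steps, we need bounds on the solution of (3) for complex data. For complex $A$ and complex symmetric $Q,G$, and for real $P\succeq0$, put

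$$
H=\begin{pmatrix}A&-G\\-Q&-A^\top\end{pmatrix},\qquad V_P(\xi)=\operatorname{Re}(x^*y)-y^*Py,\qquad \xi=\begin{pmatrix}x\\y\end{pmatrix}.
$$

Along $\dot\xi=H\xi$ we have

$$
\dot V_P=\operatorname{Re}\big[y^*(A-\bar A)x-x^*Qx-y^*Gy+2y^*P(Qx+A^\top y)\big].\tag{9}
$$

If $A$ and $Q$ are real, this becomes

$$
\dot V_P=-(x-Py)^*Q(x-Py)+y^*(AP+PA^\top+PQP-\operatorname{Re}G)y.\tag{10}
$$

Call $H$ *$L$-dissipative* if $\|H\|\le2^L$ and $\dot V_P\le-2^{-L}|\xi|^2$ for some $0\preceq P\preceq2^LI$. By (10), the matrix $H$ of an $L$-regular triple is $O(L)$-dissipative with the $P$ from (4). The next lemma is a quantitative form of the classical inertia argument [18].

**Lemma 1.** Let $H$ be $L$-dissipative. Then $H$ has no imaginary eigenvalue, and its stable subspace is the graph of a solution $X$ of (3) with $\|X\|\le2^{2L+1}$. For real data, the following also hold.

1. $X=X^\top\succeq2^{-2L-1}I$ and $X^{-1}\succ P$.
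2. Every matrix within a distance $2^{-O(L)}$ of $A-GX$ is Hurwitz. Its resolvent on $i\mathbb R$ and the inverse of its Lyapunov operator have norm $2^{O(L)}$.

*Proof.* The form $V_P$ would be constant along a solution $e^{i\omega s}\xi$, so there is no imaginary eigenvalue. On the stable subspace,

$$
V_P(\xi)\ge2^{-L}\int_0^\infty|e^{Hs}\xi|^2ds\ge2^{-2L-1}|\xi|^2.\tag{11}
$$

Likewise, $V_P$ is negative definite on the anti-stable subspace. Since $V_P$ vanishes on $\{y=0\}$, both subspaces have dimension at most $n$, and hence exactly $n$. From $V_P\le|x||y|$ and (11) we get $|y|\le2^{2L+1}|x|$ on the stable subspace. It is therefore a graph $y=Xx$, and its invariance is equation (3).

For real data, the stabilizing solution is real and symmetric. Then (11) gives $X-XPX\succeq2^{-2L-1}I$, which proves 1). The form $x^*(X-XPX)x$ lies between $2^{-O(L)}|x|^2$ and $2^{O(L)}|x|^2$. Its derivative along $\dot x=(A-GX)x$ is at most $-2^{-L}|x|^2$. Half of this decay rate survives a perturbation of size $2^{-O(L)}$, which proves 2). ∎

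Let $\mathcal S=\{t\in\mathbb C: 0\le\operatorname{Re}t\le1,\ |\operatorname{Im}t|\le1\}$.

**Lemma 2.** Let two triples of size $L$ share $B$ and satisfy $A_1=A_0+BK$, where $K$ has $L$-bit entries. Suppose that $H_t=(1-t)H_0+tH_1$ is $L$-dissipative for all $t\in\mathcal S$, and let $X(t)$ be the associated solution. There is a constant $c_1$ such that, given $X(0)B$ with error $2^{-c_1L}$, one can compute $X(1)B$ with error $2^{-D}$ in time $n(L+D)^{O(1)}$.

*Proof.* Consider first the corrector at an $O(L)$-bit point $t\in[0,1]$. If $c_1$ is large and $\|Y-X(t)B\|\le\varepsilon\le2^{-c_1L}$, then part 2) of Lemma 1 applies to $F$ in (5). Thus Theorem 3 does not fail, and (6) gives $\|\widehat X-X(t)\|\le2^{O(L)}\varepsilon^2$. Hence $O(\log D)$ steps, rounded to $O(L+D)$ bits, reduce the error to $2^{-D}$.

By perturbation, $H_t$ is $(L+1)$-dissipative within some distance $\tau=2^{-O(L)}$ of $\mathcal S$. There the stable spectral projector is holomorphic in $t$. By Lemma 1, $X(t)$ is holomorphic and bounded by $2^{O(L)}$. For $t\in[0,1]$, put $\rho(t)=\tau+\min(t,1-t)$. Cauchy's estimate bounds the Taylor coefficients at $t$ by

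$$
\|X_j\|\le2^{O(L)}\rho(t)^{-j}.
$$

For a step of length at most $\rho(t)/2$, the first $O(L)$ terms therefore give the next value of $XB$ with error $2^{-c_1L-1}$. One can go from $0$ to $1$ in $O(L)$ such steps through $O(L)$-bit points, because the distance to the nearer endpoint may change geometrically.

It remains to control rounding in (7). The coefficients in use have norm $2^{O(L^2)}$. An error $\varepsilon$ in $Y_0,\dots,Y_{j-1}$ thus causes an error $2^{O(L^2)}\varepsilon$ in $Y_j$. Since $j=O(L)$, it suffices to correct $Y_0$ to $O(L^3)$ bits and to compute each $Y_j$ at that precision. Altogether we solve $O(L^2+\log D)$ Lyapunov equations with $(L+D)^{O(1)}$-hierarchical data. ∎

**Lemma 3.** Let two $L$-regular triples share $B$ and satisfy $A_1=A_0+BK$, where $K$ has $L$-bit entries. For a suitable $\mu=2^{O(L)}$, each segment in (8) satisfies the hypothesis of Lemma 2 with $O(L)$ in place of $L$.

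*Proof.* Take $\mu\ge\|g_0\|,\|g_1\|$. On the first segment, $A_0$ and $Q_0$ are real and fixed, and $\operatorname{Re}G_t\succeq G_0$ for $t\in\mathcal S$. The claim follows from (10) and (4). The third segment is treated in the same way with the second triple.

On the middle segment, $A_t=A_0+tBK$ and $\operatorname{Re}Q_t\succeq\varepsilon I$ with $\varepsilon=2^{-L}$. Let $P$ satisfy (4) for the first triple, so that $A_0P+PA_0^\top\preceq-\varepsilon I+Bg_0B^\top$. Write $u=|B^\top y|$. By (9), there is $\beta=2^{O(L)}$, with $\beta\geq1$, such that for all $\theta>0$,

$$
\dot V_{\theta P}\le-\varepsilon|x|^2-\theta\varepsilon|y|^2-\mu u^2+\beta u|x|+\theta\beta\big(|x||y|+u|y|+u^2\big).
$$

Choose $\theta=\varepsilon^2/\beta^2$. Young's inequality gives

$$
\begin{gathered}
\theta\beta|x||y|\le\tfrac\varepsilon2|x|^2+\tfrac{\theta\varepsilon}2|y|^2,\qquad \beta u|x|\le\tfrac\varepsilon4|x|^2+\tfrac{\beta^2}\varepsilon u^2,\\
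\theta\beta u|y|\le\tfrac{\theta\varepsilon}4|y|^2+\tfrac{\theta\beta^2}\varepsilon u^2 .
\end{gathered}
$$

For $\mu\ge3\beta^2/\varepsilon$, we obtain $\dot V_{\theta P}\le-\frac{\theta\varepsilon}4|\xi|^2$. ∎

*Proof of Theorem 1.* Lemma 1 gives existence and positivity of $X$. We show that all triples in Algorithm 1 are regular with one common parameter.

Let $P$ satisfy (4), put $\varepsilon=2^{-L}$, and let $v^c$ be the complement of a node $v$. By Step 1, $A_{vv^c}=B_vK_v$ with $\|K_v\|\le2^{O(L)}$, and $G_v\preceq\|g\|B_vB_v^\top$. Dropping $PQP$ from (4) and taking the principal submatrix on $v$ yields

$$
A_vP_v+P_vA_v^\top+B_vK_vP_{v^cv}+(B_vK_vP_{v^cv})^\top-G_v\preceq-\varepsilon I.
$$

By Young's inequality, $A_vP_v+P_vA_v^\top-\nu B_vB_v^\top\preceq-\frac\varepsilon2I$ for some $\nu=2^{O(L)}$. With $\theta=\min(1/\nu,\varepsilon^3/4)$, we get

$$
A_v(\theta P_v)+(\theta P_v)A_v^\top+(\theta P_v)^2-B_vB_v^\top\preceq-\tfrac{\theta\varepsilon}4I .
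$$

Since $B_v$ has $O(L^2)$ columns, all node triples and the direct sums in Step 3 are $L'$-regular for a single $L'=O(L^2)$.

In Step 3, $B_v=\mathbf BS$ for a zero-one matrix $S$, so $B_vB_v^\top=\mathbf BSS^\top\mathbf B^\top$. Also, $A_v-\operatorname{diag}(A_a,A_b)=\mathbf BK$, where the nonzero blocks of $K$ are $V_a^\top$ and $V_b^\top$. Hence Lemmas 2 and 3 apply to every update, including Step 4.

Each segment delivers its result with the $O(L')$ bits required by the next one, so errors do not accumulate. Node $v$ costs $|v|L^{O(1)}$, and $\sum_v|v|\le n(L+1)$. A final solution of (5) gives $Xb$ and $\operatorname{tr}(\Sigma X)$. ∎

An optimization over $\lambda$ also visits infeasible points, where Theorem 1 promises nothing. We therefore verify its output. For $D\ge L$, call a pair $(\Pi,\gamma)$ *$D$-deep* if some $P\succ0$ satisfies $\mathcal L(P,\Pi)\preceq-2^{-D}I$ and $\operatorname{tr}(\Sigma P^{-1})\le\gamma-2^{-D}$.

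**Lemma 4.** Under part 1) of Assumption 1, there is a test for $D$-bit pairs $(\Pi,\gamma)$ with running time $nD^{O(1)}$ and the following properties.

1. If it accepts, then some $P\succ0$ satisfies $\mathcal L(P,\Pi)\prec0$ and $\operatorname{tr}(\Sigma P^{-1})<\gamma$.
2. It accepts every $D$-deep pair.

*Proof.* Reject unless $\Pi_{22}\succ0$. In calls to Theorems 1 and 3, we multiply the equations by $\det\Pi_{22}$. This makes the data dyadic and changes neither solutions nor stability.

Suppose that the pair is deep with witness $P$. Testing the upper left block of $\mathcal L$ with a top eigenvector of $P$ gives

$$
2^{-L}\|P\|^2\le2\|A\|\|P\|+\|B\Pi_{11}B^\top\|,\tag{12}
$$

so $\|P\|\le2^{O(D)}$. Consequently, there is a known $\eta=2^{-O(D)}$ for which the rescaled triple $(A_\Pi,Q_\Pi+\eta I,G_\Pi)$ is $D^{O(1)}$-regular with this $P$. Its stabilizing solution $X$ satisfies $X\preceq P^{-1}$ by Lemma 1. Thus

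$$
\mathcal L(X^{-1},\Pi)\prec0,\qquad \operatorname{tr}(\Sigma X)\le\gamma-2^{-D}.\tag{13}
$$

The test runs Algorithm 1 on this triple with $D^{O(1)}$ bits of accuracy. It rejects if a subroutine fails, or if the time or bit lengths exceed their bounds for the deep case. Let $Y$ be the output, and define $F$ and $\widehat X$ by (5). Write $G_\Pi=BgB^\top$, and choose powers of two $\beta\ge\|g\|$ and $\delta$ with $4\beta\delta^2\le\eta$. The test accepts if Theorem 3 certifies that

- $F$ and $F':=A_\Pi-\beta BY^\top$ are Hurwitz,
- $R:=Y-\widehat XB$ has norm at most $\delta$, and
- $\operatorname{tr}(\Sigma\widehat X)<\gamma$.

Suppose that it accepts. Equation (5) gives

$$
A_\Pi^\top\widehat X+\widehat XA_\Pi+Q_\Pi-\widehat XG_\Pi\widehat X=-\eta I-RgR^\top\prec0.
$$

Using $YB^\top\widehat X+\widehat XBY^\top=YY^\top+\widehat XBB^\top\widehat X-RR^\top$, we also obtain

$$
F'^\top\widehat X+\widehat XF'\preceq-Q_\Pi-\eta I+2\beta\delta^2I\preceq-\tfrac\eta2I.\tag{14}
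$$

As $F'$ is Hurwitz, $\widehat X\succ0$. Hence $P=\widehat X^{-1}$ proves 1).

For a deep pair, Lemma 1 and (6) show that $F$ meets the resolvent bound of Theorem 3. They also show that $\widehat X$ is close enough to $X$ to be positive definite and to pass both numerical checks with slack. Then (14) shows that $F'$ is Hurwitz, with resolvent bounded by $4\|\widehat X\|/\eta$ on $i\mathbb R$. So all certifications succeed, which proves 2). ∎

*Proof of Theorem 2.* The infimum $\gamma^*$ of (1) satisfies $|\gamma^*|\le2^{O(L)}$. For an $O(L)$-bit number $\gamma$, let $\phi_\gamma(\lambda)$ be the infimum of all $s\ge-1$ for which some $P\succ0$ satisfies

$$
\mathcal L(P,\Pi(\lambda)+sI)\prec0,\quad N(\lambda)+sI\succ0,\quad c^\top\lambda+\operatorname{tr}(\Sigma P^{-1})<\gamma+s.\tag{15}
$$

These conditions are jointly convex and are preserved when $s$ increases. The matrix $P^0$ satisfies them with margin $2^{-L}$ at a known level $s_0=2^{O(L)}(1+\|\lambda\|)$. A change of $\lambda$ can be compensated by a proportional increase of $s$. Hence $\phi_\gamma$ is finite, convex and $2^{O(L)}$-Lipschitz. In particular, arguments may be rounded to dyadic numbers.

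*Evaluation.* Let $0<\delta<1$ and $s\ge\phi_\gamma(\lambda)+\delta$. Take a solution of (15) at level $s-\delta/2$, and mix it with $P^0$, giving $P^0$ the weight $\theta=\delta/(2s_0+2)$. The result solves (15) at level $s$ with margin $\theta2^{-L}$. So the pair

$$
(\Pi(\lambda)+sI,\ \gamma+s-c^\top\lambda)
$$

is $D$-deep, with $D$ polynomial in $L$, $\log(1/\delta)$ and the bit lengths of $\lambda$ and $s$. On the other hand, if $-1\le s<\phi_\gamma(\lambda)$, then Lemma 4 rejects this pair or $N(\lambda)+sI\not\succ0$. Bisection on $s$ therefore evaluates $\phi_\gamma$ to any requested accuracy.

*Minimization.* We use the ellipsoid method in the following form [19, Theorem 4.3.13]. A Lipschitz convex function on $\mathbb R^p$, given by an approximate evaluation oracle, can be minimized over a ball to accuracy $\delta$. The number of calls, their bit lengths and the remaining work are polynomial in $p$ and in the logarithms of $1/\delta$, the radius, the Lipschitz constant and a bound on the function.

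Put $\varepsilon=2^{-L-1}$ and suppose that $\gamma\ge\gamma^*+\varepsilon$. Mix a feasible point of cost at most $\gamma^*+\varepsilon/4$ with $(\lambda^0,P^0)$, giving the latter a weight $2^{-O(L)}$. This shows that $\phi_\gamma\le-\sigma$ at some point with $\|\lambda\|\le2^L$, for a known $\sigma=2^{-O(L)}$.

For a given $\gamma$, minimize $\phi_\gamma$ over $\|\lambda\|\le2^{L+1}$ and evaluate it at the result, both to accuracy $\sigma/8$. Call $\gamma$ successful if the computed value is at most $-\sigma/2$. Every $\gamma\ge\gamma^*+\varepsilon$ is successful. Bisection thus finds a successful $\gamma\le\gamma^*+2\varepsilon$, together with $\lambda$ such that $\phi_\gamma(\lambda)\le-\sigma/4$.

By the evaluation argument with $s=0$, the pair $(\Pi(\lambda),\gamma-c^\top\lambda)$ is $L^{O(1)}$-deep and $N(\lambda)\succ0$. Now (13) and Theorem 1 give all three claims. In total, Lemma 4 is called $L^{O(1)}$ times with $D=L^{O(1)}$. ∎

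## V. On the complexity of the Lyapunov equations

It remains to prove Theorem 3. The notation of this section is local.

The sign function is an integral of the resolvent over all frequencies. For a lightly damped plant, a quadrature rule needs about $n$ nodes, and each costs at least $n$ operations. The next lemma allows us to treat small subsystems on correspondingly small meshes. It uses the classical majorization of a rational function by a Blaschke product [20].

Let $\Omega=[-2^L,2^L]$. A *dyadic interval of generation $k$* is obtained from $\Omega$ by $k$ bisections.

**Lemma 5.** Let $M(z)$ be a $q\times q$ matrix polynomial of degree at most two, with $q$ and the norms of its coefficients bounded by $2^{O(L)}$. Suppose that $\|M(\omega)^{-1}\|\le2^L$ for all real $\omega$. Call a dyadic interval $[\omega_0-\rho,\omega_0+\rho]$ *good* if $\|M(z)^{-1}\|\le2^{L+3}$ on the disc $|z-\omega_0|\le2\rho$. Then only $O(qL^2)$ dyadic intervals are not good, and all of these have generation $O(L)$.

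*Proof.* Let $z_j$ be the at most $2q$ zeros of $\det M$, with multiplicity. We claim that an interval is good if

$$
\sum_j\frac{\rho}{|\omega_0-z_j|}\le\frac14.\tag{16}
$$

For unit vectors $x,y$, the rational function $f=x^*M^{-1}y$ is bounded by $2^L$ on $\mathbb R$, and hence also at infinity. Its product with $\prod_{\operatorname{Im}z_j>0}(z-z_j)/(z-\bar z_j)$ has no pole in the upper half-plane.

Let $z$ lie in the upper half of the disc. Then $|z-\bar z_j|\le|z-z_j|+4\rho$, and (16) implies $|z-z_j|\ge|\omega_0-z_j|/2$. The maximum principle gives

$$
|f(z)|\le2^L\prod_j\Big(1+\frac{8\rho}{|\omega_0-z_j|}\Big)\le e^22^L.
$$

The lower half of the disc is treated likewise. This proves the claim.

For fixed $j$, the sum of $\min(1,\rho/|\omega_0-z_j|)$ over all intervals of generation $k$ is at most $2+\sum_{i\le2^k}1/i\le k+3$. Therefore at most $8q(k+3)$ of these intervals violate (16). By a Neumann series, all $z_j$ have distance at least $2^{-O(L)}$ from $\Omega$. So (16) holds for every interval beyond generation $O(L)$. ∎

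**Lemma 6.** Let $M(\omega)$ be a polynomial of degree at most two with Hermitian $L$-hierarchical coefficients. In time $nL^{O(1)}$, an algorithm either fails, or certifies that $M$ is invertible on $\Omega$ and returns the leaf blocks of $\int_\Omega M(\omega)^{-1}d\omega$ with error at most $2^{-L}$. It does not fail if

$$
M(\omega)\succeq2^{-L}I\quad\text{for all }\omega\in\mathbb R.\tag{17}
$$

*Proof.* We use Frobenius norms.

*Step 1: exact recursions.* For a node $v$ with children $a,b$, put $D_v=\operatorname{diag}(M_a,M_b)$ and write

$$
M_v=D_v+Y_vJ_v(\omega)Y_v^*.
$$

Here $Y_v$ collects the stored factors of the off-diagonal blocks, padded with zeros, and $J_v$ is Hermitian with entries in $\{0,1,\omega,\omega^2\}$. At a leaf, put $D_v=Y_v=I$ and $J_v=M_v-I$.

Let $Z_v$ consist of the rows in $v$ of the matrices $Y_u$ for all proper ancestors $u$, placed side by side. Put $W_v=(Z_v,Y_v)$. This constant matrix has $O(L^2)$ columns, and its rows in a child $a$ form $Z_a$. Define

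$$
T_v=Z_v^*M_v^{-1}Z_v,\qquad S_v=W_v^*D_v^{-1}W_v=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix},\qquad N_v=I+S_{22}J_v .
$$

Then $S_v=T_a+T_b$ at an inner node and $S_v=W_v^*W_v$ at a leaf. If $D_v$ is invertible, then $\det M_v=\det D_v\det N_v$. With $G_v=J_vN_v^{-1}$, Woodbury's identity gives

$$
M_v^{-1}=D_v^{-1}-D_v^{-1}Y_vG_vY_v^*D_v^{-1},\qquad N_v^{-1}=I-Y_v^*M_v^{-1}Y_vJ_v.\tag{18}
$$

Consequently,

$$
T_v=S_{11}-S_{12}G_vS_{21},\qquad M_v^{-1}Z_v=D_v^{-1}W_v\Gamma_v,\qquad \Gamma_v:=\begin{pmatrix}I\\-G_vS_{21}\end{pmatrix}.\tag{19}
$$

Thus $\Xi_v:=(T_v,G_v,\Gamma_v)$ is an explicit rational function $\Psi_v(S_v,\omega)$.

Put $\Theta_v=-G_v$ at the root. For a node $v$ with parent $u$, put

$$
\Theta_v=\Gamma_v\Theta_u\Gamma_v^*-\operatorname{diag}(0,G_v).\tag{20}
$$

We claim that $(M^{-1})_v=D_v^{-1}+D_v^{-1}W_v\Theta_vW_v^*D_v^{-1}$ for real $\omega$. At the root, this is (18). If it holds at $u$, restriction to $v$ gives

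$$
(M^{-1})_v=M_v^{-1}+M_v^{-1}Z_v\Theta_uZ_v^*M_v^{-1},
$$

and (18), (19) yield the claim at $v$. At a leaf, it reads $(M^{-1})_v=I+W_v\Theta_vW_v^*$. It therefore suffices to integrate $\Theta_v$ at the leaves.

*Step 2: tolerances.* Choose $\beta=2^{O(L)}$ that bounds $W_v$ and $J_v$ on $\Omega$ and, under (17), also $S_v$ and $N_v^{-1}$. This is possible by (18), because (17) passes to principal submatrices.

There is $\kappa=2^{O(L)}$, with $\kappa\geq1$, that has the following property. If $\|S\|\le2\beta$ and $\|(I+S_{22}J_v)^{-1}\|\le2\beta$, then a perturbation of $S$ of size $\delta\le1/\kappa$ preserves this invertibility, and changes both the inverse and $\Psi_v$ by at most $\kappa\delta$. Put

$$
d=c_2L^2,\qquad\delta_j=(64d\kappa)^j\,2^{-d/2}\quad(0\le j\le L).
$$

For a large integer constant $c_2$, we have $\delta_L\le2^{-d/4}$.

*Step 3: upward pass.* For each node $v$ of height $j$, we construct a partition $\mathcal P_v$ of $\Omega$ into dyadic intervals and a piecewise polynomial $\widehat\Xi_v$ of degree $d$. Unless the algorithm fails, $M_v$ is invertible on $\Omega$ and $\|\widehat\Xi_v-\Xi_v\|\le\delta_j$ there.

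At an inner node, start with the common refinement of $\mathcal P_a$ and $\mathcal P_b$, and put $\widehat S=\widehat T_a+\widehat T_b$. At a leaf, start with $\{\Omega\}$ and $\widehat S=S_v$. Fail unless $\|\widehat S\|\le2\beta$ and $\|(I+\wideh_{}\!S_{22}J_v)^{-1}\|\le2\beta$ throughout $\Omega$, where the second condition is formed with the $(2,2)$ block of $\widehat S$. Under (17), these tests pass by Step 2. Whenever they pass, Step 2 shows that $N_v$, and hence $M_v$, is invertible, and that

$$
\|\Psi_v(\widehat S,\omega)-\Xi_v(\omega)\|\le\frac{\delta_j}{32d}.\tag{21}
$$

On each interval, rescaled to $[-1,1]$, fit a polynomial of degree $d$ to $\Psi_v(\widehat S,\cdot)$ by least squares at $4d^2+1$ equispaced points. Round its coefficients to multiples of $2^{-d}$. Accept it if it is within $\delta_j/2$ of $\Psi_v(\widehat S,\cdot)$ on the whole interval. Otherwise, bisect the interval and repeat. By (21), accepted polynomials have the required accuracy.

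Each test is a sign condition on univariate polynomials of degree and bit length $L^{O(1)}$, which is decidable exactly in time $L^{O(1)}$ [21]. The fit has the same cost.

*Step 4: number of intervals.* Assume (17), and consider an interval that is good for $M_v$ and for the matrices of its children. By (18) and (19), $\Xi_v$ is holomorphic and bounded by $2^{O(L)}$ on the disc of Lemma 5. Its Taylor polynomial of degree $d$ therefore has error $2^{O(L)-d}\le\delta_j/(32d)$ on the interval. By (21), this polynomial is within $\delta_j/(16d)$ of $\Psi_v(\widehat S,\cdot)$.

Markov's inequality $\|f'\|_\infty\le d^2\|f\|_\infty$ shows that a polynomial $f$ of degree $d$ is bounded on $[-1,1]$ by $4/3$ times its maximum on the grid. Hence the least squares operator has norm at most $\frac43\sqrt{4d^2+1}\le3d$ in the supremum norm. The fit thus has error at most $(1+3d)\delta_j/(16d)\le\delta_j/4$, and it is accepted after rounding.

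By Lemma 5, there are $O(|v|L^2)$ bisections at $v$, all of generation $O(L)$. We let the algorithm fail if these bounds are exceeded, so that its running time is bounded on every input. Each interior endpoint of $\mathcal P_v$ comes from a bisection at $v$ or at a descendant. Therefore

$$
|\mathcal P_v|=O(|v|L^3),\qquad\sum_v|\mathcal P_v|=O(nL^4).\tag{22}
$$

*Step 5: downward pass.* Define $\widehat\Theta_v$ by (20), using $\widehat\Gamma_v$ and $\widehat G_v$. It is a sum of at most $L+1$ products, each with at most $2L+1$ factors of norm $2^{O(L)}$. Hence $\|\widehat\Theta_v-\Theta_v\|\le2^{O(L^2)}\delta_L$, with a constant independent of $c_2$. For large $c_2$, the resulting error in the integrated leaf blocks is at most $2^{-L}$.

The function $\widehat\Theta_v$ has too many pieces to be stored. We store only its moments

$$
\int_{\mathcal I}\omega^k\,\widehat\Theta_v(\omega)\,d\omega,\qquad\mathcal I\in\mathcal P_v,\quad0\le k\le2d\,(L-\operatorname{depth}v).
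$$

At the root, these are computed directly. Let $v$ have the parent $u$. Each $\mathcal I\in\mathcal P_v$ is a union of intervals of $\mathcal P_u$, so summation gives the moments of $\widehat\Theta_u$ over $\mathcal I$. On $\mathcal I$, the functions $\widehat\Gamma_v$ and $\widehat G_v$ are polynomials of degree $d$. Thus (20) expresses the $k$-th moment of $\widehat\Theta_v$ exactly through moments of $\widehat\Theta_u$ of order at most $k+2d$.

All polynomial coefficients and endpoints are dyadic, and all integrands have degree $O(dL)$. Hence the moments have $L^{O(1)}$-bit numerators over a common denominator of $L^{O(1)}$ bits. The work at $v$ is $|\mathcal P_u|L^{O(1)}$, and (22) gives the total bound. The zeroth moments at the leaves yield the result. ∎

*Proof of Theorem 3.* Put

$$
R(\omega)=\begin{pmatrix}i\omega I-H&-E\\0&I\end{pmatrix},\qquad M(\omega)=R(\omega)^*R(\omega).
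$$

The coefficients of $M$ are Hermitian and $L^{O(1)}$-hierarchical. The matrix $M(\omega)$ is invertible exactly if $i\omega I-H$ is, and then the upper right block of $M^{-1}$ is $(i\omega I-H)^{-1}E$. The resolvent bound implies $M\succeq2^{-O(L)}I$ on $\mathbb R$.

Apply Lemma 6 with a sufficiently large $L'=L^{O(1)}$ such that $2^{L'}>2\|H\|$. If it does not fail, then $H$ has no imaginary eigenvalue, and [13]

$$
\operatorname{sign}(H)=-\frac1\pi\lim_{t\to\infty}\int_{-t}^t(i\omega I-H)^{-1}d\omega .
$$

The integrands at $\omega$ and $-\omega$ add up to $-2H(\omega^2I+H^2)^{-1}$. Truncation at $t=2^{L'}$ therefore changes $\operatorname{sign}(H)E$ by at most $2^{O(L)-L'}$. ∎

## VI. Application example: Nominal and robust state feedback design

For the nominal LQR problem, regularity amounts to a bound on the optimal cost.

**Corollary 1.** Let $(A,Q,BB^\top)$ have size $L$, with $Q\succeq2^{-L}I$. Suppose that its stabilizing solution exists and satisfies $\|X\|\le2^L$. Then the LQR gain $-B^\top X$ can be computed with error $2^{-L}$ in time $nL^{O(1)}$.

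*Proof.* We have $X\succ0$ and $AX^{-1}+X^{-1}A^\top+X^{-1}QX^{-1}=BB^\top$. As in (12), $\|X^{-1}\|\le2^{O(L)}$. For $P=\frac12X^{-1}$, the left side of (4) equals

$$
-\tfrac12BB^\top-\tfrac14X^{-1}QX^{-1}\preceq-2^{-3L-2}I.
$$

Hence the triple is $O(L)$-regular, and Theorem 1 applies. ∎

For robust design as in [1], consider

$$
\dot x=Ax+B_1u+B_2w,\qquad z=Cx+D_1u,
$$

with the stage cost $x^\top Qx+u^\top u$. The uncertainty is described by an affine symmetric multiplier $M(\lambda)$. Whenever $N(\lambda)\succ0$, we require $M_{11}\succ0$, $M_{22}\prec0$ and

$$
q_\lambda(z,w):=\begin{pmatrix}z\\w\end{pmatrix}^{\!\top}M(\lambda)^{-1}\begin{pmatrix}z\\w\end{pmatrix}\ge0 .
$$

The feedback $u=Kx$ guarantees the cost $x(0)^\top Xx(0)$ if $X\succ0$ and

$$
2x^\top X(Ax+B_1u+B_2w)+x^\top Qx+u^\top u+q_\lambda(z,w)<0\tag{23}
$$

for all $(x,w)\ne0$. Put $B=(B_1,B_2)$ and $c=0$, and let $\Pi(\lambda)$ be the matrix of the quadratic form

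$$
(y_1,y_2,\zeta)\mapsto|y_1+D_1^\top\zeta|^2+\begin{pmatrix}-\zeta\\y_2\end{pmatrix}^{\!\top}M(\lambda)\begin{pmatrix}-\zeta\\y_2\end{pmatrix}.
$$

**Corollary 2.** Suppose that this instance of (1) satisfies Assumption 1, and that $D_1$ and the coefficients of $M$ have $L$-bit entries. In time $nL^{O(1)}$, one can compute a gain $K$ and an admissible $\lambda$ that satisfy (23) for some $X\succ0$. The value $\operatorname{tr}(\Sigma X)$ is within $2^{-L}$ of its infimum over all such $(K,\lambda,X)$.

*Proof.* By Appendix B, (23) is solvable in $K$ exactly if $\mathcal L(X^{-1},\Pi(\lambda))\prec0$. A solution is

$$
K=-(I+D_1^\top M_{11}^{-1}D_1)^{-1}\big(B_1^\top X+D_1^\top M_{11}^{-1}(C+M_{12}B_2^\top X)\big).\tag{24}
$$

It depends on $X$ only through $XB$. Take $\lambda,\eta,X$ from Theorem 2. With the gain (24), the maximum over $w$ of the left side of (23) is $-\eta|x|^2$.

Since $\lambda$ and $\eta$ have $L^{O(1)}$ bits, $\|M_{11}^{-1}\|$ and $1/\eta$ are at most $2^{L^{O(1)}}$. Evaluating (24) to $L^{O(1)}$ bits therefore preserves (23). ∎

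## VII. Conclusion

For hierarchical plants with few inputs and multipliers, strictly feasible robust LQR synthesis takes time nearly linear in the state dimension and polylogarithmic in the condition numbers and the inverse accuracy. The constraint $P\succ0$ is enforced without forming or compressing $P$.

The result has three limitations. It does not cover the objective $-\operatorname{tr}P$ of [1], which involves the inverse of the Riccati solution. It gives no nearly linear bound for general meshes in two or three dimensions, whose ranks grow as a power of $n$. Finally, the working precisions were chosen to keep the proofs short, and a practical solver would need a finer error analysis.

## References

[1] D. Gramlich, T. Holicki, C. W. Scherer and C. Ebenbauer. A structure exploiting SDP solver for robust controller synthesis. arXiv:2304.05037, 2023.

[2] L. Vandenberghe, V. Balakrishnan, R. Wallin, A. Hansson and T. Roh. Interior-point algorithms for semidefinite programming problems derived from the KYP lemma. In *Positive Polynomials in Control*. Springer, 2005.

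[3] C.-Y. Kao and A. Megretski. On the new barrier function and specialized algorithms for a class of semidefinite programs. *SIAM J. Control Optim.* 46, 2007.

[4] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.* 23, 2023.

[5] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[6] Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657, 2026.

[7] P. Benner, J.-R. Li and T. Penzl. Numerical solution of large-scale Lyapunov equations, Riccati equations, and linear-quadratic optimal control problems. *Numer. Linear Algebra Appl.* 15, 2008.

[8] L. Grasedyck, W. Hackbusch and B. N. Khoromskij. Solution of large scale algebraic matrix Riccati equations by use of hierarchical matrices. *Computing* 70, 2003.

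[9] D. Kressner, P. Kürschner and S. Massei. Low-rank updates and divide-and-conquer methods for quadratic matrix equations. *Numer. Algorithms* 84, 2020.

[10] S. Massei and L. Saluzzi. On the data-sparsity of the solution of Riccati equations with applications to feedback control. Preprint, 2024.

[11] D. L. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control* 13, 1968.

[12] H. T. Banks and K. Ito. A numerical algorithm for optimal feedback gains in high dimensional linear quadratic regulator problems. *SIAM J. Control Optim.* 29, 1991.

[13] J. D. Roberts. Linear model reduction and solution of the algebraic Riccati equation by use of the sign function. *Int. J. Control* 32, 1980.

[14] S. Ambikasaran and E. Darve. An $O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices. *J. Sci. Comput.* 57, 2013.

[15] L. Lin, C. Yang, J. C. Meza, J. Lu, L. Ying and W. E. SelInv: An algorithm for selected inversion of a sparse symmetric matrix. *ACM Trans. Math. Software* 37, 2011.

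[16] M. Gu and S. C. Eisenstat. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.* 16, 1995.

[17] C. De Sa, A. Gu, R. Puttagunta, C. Ré and A. Rudra. A two-pronged progress in structured dense matrix vector multiplication. In *Proc. SODA*, 2018.

[18] A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.* 4, 1962.

[19] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.

[21] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

## Appendix

### A. Arithmetic with hierarchical matrices (standard)

Sums, adjoints, block matrices and low-rank modifications are formed by restricting and concatenating factors. A principal submatrix $F_v$ is applied to a vector in time $|v|L^{O(1)}$ by summing over its blocks.

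For products, let $a,b$ be the children of $v$. Then

$$
(FE)_{ab}=F_aE_{ab}+F_{ab}E_b+\sum_uF_{au'}E_{u'b},
$$

where $u$ runs through $v$ and its ancestors, omitting the root, and $u'$ is the sibling of $u$. Each of these at most $L+2$ terms has rank at most $L$. The first two require $O(L)$ matrix-vector products on $a$ or $b$. Each remaining term is a restriction of $F_{uu'}E_{u'u}$, whose small middle factor is computed once for each $u$. The leaf blocks are obtained from the same products. The total time is $nL^{O(1)}$.

In a graph of treewidth $w$, every vertex set $v$ has a separator of at most $w+1$ vertices that leaves two mutually non-adjacent parts of size at most $2|v|/3$. Add the separator vertices one at a time to the smaller part, and take the resulting parts as the children of $v$. The tree has depth $O(\log n)$. Every nonzero entry of an off-diagonal block lies in a row or column of the separator, so the block factors with at most $w+1$ columns.

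### B. Elimination of the feedback gain (standard)

Put $y=Xx$ and $y_j=B_j^\top y$. Since $M_{11}\succ0$ and $M_{22}\prec0$, the form $q_\lambda$ is strictly concave in $w$. Completing squares gives

$$
\begin{aligned}
\max_w\,\big[2y_2^\top w+q_\lambda(z,w)\big]&=(z+M_{12}y_2)^\top M_{11}^{-1}(z+M_{12}y_2)-y_2^\top M_{22}y_2\\
&=\max_\zeta\Big[2\zeta^\top z-\begin{pmatrix}-\zeta\\y_2\end{pmatrix}^{\!\top}M\begin{pmatrix}-\zeta\\y_2\end{pmatrix}\Big].
\end{aligned}
$$

By the first line, the maximum over $w$ of the left side of (23) is strictly convex in $u$, with the minimizer given by (24). With the second line, the expression is strictly convex in $u$ and strictly concave in $\zeta$, so the two optimizations can be exchanged. The resulting min-max value is

$$
\max_\zeta\begin{pmatrix}y\\\zeta\end{pmatrix}^{\!\top}\mathcal L(X^{-1},\Pi)\begin{pmatrix}y\\\zeta\end{pmatrix}=x^\top\big(A_\Pi^\top X+XA_\Pi+Q_\Pi-XG_\Pi X\big)x .
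$$

Since $\Pi_{22}=D_1D_1^\top+M_{11}\succ0$, this value is negative for all $x\ne0$ exactly if $\mathcal L(X^{-1},\Pi)\prec0$.
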